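# A Short Proof of the Uniform Consistency of Bayes Estimates for Multinomial Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let p be the vector of observed frequencies in n throws of a k-sided die. Diaconis and Freedman showed that the posterior odds on a fixed neighborhood of p grow exponentially in n, uniformly over samples and over "φ-positive" priors, whose mass on small simplexes has a given lower bound. This note gives a proof in a few lines, by shrinking the parameter space toward p. The sharp exponent and the explicit constant are recovered. The argument is the same for every k, and allows any radius below 1.

## 1. Introduction

This note is about an inequality of Diaconis and Freedman (1988, 1990). A die with k sides is thrown n times. Let R be the posterior odds that each of the k probabilities is within h of its observed frequency. Suppose the prior is φ-positive; for a coin, this means that intervals of length δ have mass at least φ(δ). The inequality says that for 0<h<1/(2k) and 0<ε<1, whatever the sample,

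$$R\ \ge\ \psi(h,\epsilon)\,e^{n(1-\epsilon)g(h)}. \tag{1.1}$$

Here ψ>0 depends on the prior only through φ, and the rate g(h) cannot be improved.

The difficulty is to bound the likelihood from below near p, uniformly in p, when the log likelihood is singular at the boundary. The difficulty goes away if nearness is measured by ratios. Shrink the whole parameter space toward p by the factor δ. In the small copy, each side of the die has probability at least 1−δ times its observed frequency. So the likelihood is at least $(1-\delta)^n$ times its maximum. This leads to

$$R\ \ge\ \phi(\delta)\,(1-\delta)^n\,e^{ng(h)}\qquad\text{for } 0<\delta<h<1, \tag{1.2}$$

and (1.1) follows by choosing δ.

Section 2 introduces g and shows the argument for a coin. Section 3 states the theorem for the multinomial, and section 4 proves it. Section 5 has the proofs of the corollaries, including sharpness. The last section compares definitions of φ-positivity and treats priors without full support.

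*History.* Bounding the two integrals in the posterior odds separately goes back to Laplace (1774). Diaconis and Freedman follow that plan, as does this note; "DF" will refer to their 1988 report. For the numerator, they relabel the sides so the most frequent comes last, place a simplex with a vertex at p, and bound the partial derivatives of the entropy on it. That is the source of the condition h<1/(2k). For the denominator, they minimize the entropy over the faces of a polyhedron. These two arguments are replaced here by (4.1) and (4.2).

Both replacements are borrowed. Shrinking a simplex toward the optimum is the device of Blum and Kalai (1999), in their analysis of the universal portfolio of Cover (1991). Inequality (4.2) is the fact that pooling categories cannot increase relative entropy (Kullback and Leibler, 1951). The contribution is to notice that the shrunken simplexes are among the sets controlled by φ-positivity, so that these two facts give the whole theorem. I do not know of an earlier proof along these lines.

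Among later developments, Fudenberg, He and Imhof (2017) bound the relative error of Bayes estimates for rare events. Fudenberg, Lanzani and Strack (2023) extend the theorem to priors without full support; see (6.2) below.

## 2. Coin tossing

For a and b in [0,1], write

$$d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

As usual, $0\log(0/x)=0$, while $x\log(x/0)=\infty$ for x>0. The rate in (1.1) is

$$g(h)=\inf\{d(a,b):\ |a-b|\ge h\},\qquad 0<h<1. \tag{2.1}$$

Since $t(1-t)\le 1/4$,

$$d(a,b)=\int_a^b\frac{t-a}{t(1-t)}\,dt\ \ge\ 2(b-a)^2. \tag{2.2}$$

This is Pinsker's inequality with its standard proof; compare DF (5.14). Taking a=0 and b=h in (2.1) gives an upper bound, so

$$0<g(h)\le-\log(1-h). \tag{2.3}$$

Here is the proof of (1.2) for a coin. Let p be the fraction of heads and θ the chance of heads. The likelihood, divided by its value at p, is $e^{-nd(p,\theta)}$. When $|\theta-p|\ge h$, this ratio is at most $e^{-ng(h)}$, by definition. Next, the conditions

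$$\theta\ge(1-\delta)p\qquad\text{and}\qquad 1-\theta\ge(1-\delta)(1-p)$$

define a closed subinterval of [0,1] which has length δ and contains p. This interval lies inside (p−h, p+h) and has prior mass at least φ(δ). On it, the ratio is at least $(1-\delta)^n$. Integrate and divide. □

## 3. The theorem for the multinomial

Fix k≥2, and let S be the simplex of probability vectors $\theta=(\theta_1,\dots,\theta_k)$. For $q\in S$ and 0<δ<1, shrinking S toward q gives

$$T(q,\delta)=\{(1-\delta)q+\delta s:\ s\in S\}.$$

(3.1) **Definition.** Given a function $\phi:(0,1)\to(0,\infty)$, call a prior probability μ on S "φ-positive" if $\mu\{T(q,\delta)\}\ge\phi(\delta)$ for all q and δ.

For k=2, the sets T(q,δ) are just the closed intervals of length δ, so this is the definition in DF. For larger k, it asks no more than theirs; see (6.1).

Let $p\in S$ be the vector of frequencies in n throws. The likelihood, divided by its value at p, is $r(\theta)^n$, where

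$$r(\theta)=\prod_i(\theta_i/p_i)^{p_i}.$$

Factors with $p_i=0$ are read as 1, here and below. Let N be the set of $\theta\in S$ with $|\theta_i-p_i|<h$ for every i. The posterior odds on N are

$$R(n,p,h)=\int_N r^n\,d\mu\ \Big/\int_{S\setminus N}r^n\,d\mu,$$

with the value ∞ if the denominator vanishes.

(3.2) **Theorem.** Let μ be φ-positive, 0<h<1 and 0<ε<1. The following hold for all n and p.

a) $R(n,p,h)\ge\phi(\delta)(1-\delta)^n e^{ng(h)}$ whenever 0<δ<h.

b) $R(n,p,h)\ge\psi(h,\epsilon)\,e^{n(1-\epsilon)g(h)}$, with $\psi(h,\epsilon)=\phi(1-e^{-\epsilon g(h)})$.

c) If h≤1/2, then b) also holds with $\psi(h,\epsilon)=\phi(\tfrac12\epsilon g(h))$.

This contains DF (2.4), for the coin with h<1/4, and DF (6.5), for the die with h<1/(2k). Their constant for the coin is $\phi(\min\{\tfrac12\epsilon g(h),h\})$. That is the constant in c), because the proof will show $\tfrac12\epsilon g(h)<h$. The next two results contain their corollaries (2.5), (2.6) and (6.6).

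(3.3) **Corollary.** Fix 0<h<1. As n→∞, uniformly in φ-positive μ,

$$\frac1n\log\min_p R(n,p,h)\to g(h).$$

The minimum is over the frequency vectors possible in n throws.

(3.4) **Corollary.** If μ is φ-positive and 0<h<1, then $R(n,p,h)\ge\phi(2h^4/9)\,e^{2nh^2}$ for all n and p.

## 4. Proof of the theorem

*Shrinking.* If $\theta\in T(q,\delta)$, then

$$\max_i|\theta_i-q_i|\le\delta\qquad\text{and}\qquad r(\theta)\ge(1-\delta)\,r(q). \tag{4.1}$$

For the first inequality, $\theta_i-q_i=\delta(s_i-q_i)$. For the second, $\theta_i\ge(1-\delta)q_i$, and the exponents in r add to 1.

*Pooling.* For any $\theta\in S$ and any i,

$$r(\theta)\le\Big(\frac{\theta_i}{p_i}\Big)^{p_i}\Big(\frac{1-\theta_i}{1-p_i}\Big)^{1-p_i}=e^{-d(p_i,\theta_i)}. \tag{4.2}$$

If $p_i=1$, there is equality. Otherwise, give weight $p_j/(1-p_i)$ to the ratio $\theta_j/p_j$, for each j≠i with $p_j>0$. The geometric mean of these ratios is at most their arithmetic mean, which is at most $(1-\theta_i)/(1-p_i)$.

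*Claim a).* Take q=p in (4.1), and note that r(p)=1. Then T(p,δ) is a subset of N on which r≥1−δ. So the numerator of R is at least $\phi(\delta)(1-\delta)^n$. If θ is outside N, then $|\theta_i-p_i|\ge h$ for some i, and $r(\theta)\le e^{-g(h)}$ by (4.2). So the denominator is at most $e^{-ng(h)}$.

*Claim b).* Put $\delta=1-e^{-\epsilon g(h)}$ in a). By (2.3), 0<δ<h.

*Claim c).* Use the elementary inequality

$$-\log(1-x)\le \frac{x}{1-x}\le 2x\qquad\text{for }0\le x\le 1/2. \tag{4.3}$$

With (2.3), it gives 0<g(h)≤2h, so $\delta=\frac12\epsilon g(h)$ lies in (0,h). With x=δ, it gives $1-\delta\ge e^{-\epsilon g(h)}$. Now apply a). □

## 5. The function g(h)

*The proof of (3.3).* The lower bound follows from (3.2b), since ε is arbitrary. For the upper bound, shrink toward a point outside N.

Fix η>0. Choose a and b with |a−b|≥h and d(a,b)<g(h)+η. Since d(a,b) is finite and a≠b, we have 0<b<1. The function d is continuous on [0,1]×(0,1), so by moving b slightly we may assume |a−b|>h. Choose δ>0 with h+δ<|a−b| and $1-\delta>e^{-\eta}$. Let $a_n=\lfloor na\rfloor/n$, and

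$$p=(a_n,1-a_n,0,\dots,0),\qquad q=(b,1-b,0,\dots,0).$$

For all large n, we have $|a_n-b|>h+\delta$ and $r(q)=e^{-d(a_n,b)}>e^{-g(h)-\eta}$. By (4.1), T(q,δ) is then disjoint from N, and the denominator of R is at least $\phi(\delta)e^{-n[g(h)+2\eta]}$. The numerator is at most 1, by (4.2) and (2.2). Thus

$$\frac1n\log R(n,p,h)\le g(h)+2\eta-\frac1n\log\phi(\delta).$$

None of the choices involved μ. Let n→∞, and then η→0. □

*The proof of (3.4).* What is needed is the refinement of Pinsker's inequality due to Kullback (1967):

$$g(h)\ge2h^2+\tfrac49h^4. \tag{5.1}$$

For completeness, here is a derivation. Because d(a,b)=d(1−a,1−b), it is enough to consider b=a+u with u≥h. Put c=1/2−a, and substitute t=a+s in (2.2). Since

$$\frac1{t(1-t)}=\frac4{1-4(s-c)^2}\ge4+16(s-c)^2,$$

we get

$$d(a,b)\ge\int_0^u s\,[4+16(s-c)^2]\,ds=2u^2+\tfrac49u^4+8u^2\big(c-\tfrac23u\big)^2.$$

This proves (5.1). Now take $\delta=2h^4/9$ in (3.2a). By (4.3), $1-\delta\ge e^{-4h^4/9}$. □

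## 6. Some remarks on φ-positivity

(6.1) **Remark.** A prior which is φ-positive in the sense of DF (6.4) satisfies the inequality in (3.1), with the same φ, for δ<1/k.

*Proof.* For a vector v of signs, let $T_k(v)$ be the set of k-vectors y with $\sum y_i=0$ and $0\le v_iy_i\le1$ for all i. DF require mass exceeding φ(δ) on each set $x+\delta T_k(v)$ contained in S, where $x\in S$ and δ<1/k. Take v=(1,…,1,−1) and $e_k=(0,\dots,0,1)$. Then $T_k(v)=S-e_k$. With $x=(1-\delta)q+\delta e_k$, their set is T(q,δ). □

This covers every δ that (3.2) uses when h<1/(2k). To handle larger h, set φ(δ)=φ(1/(2k)) for δ≥1/k. This is legitimate because

$$T(q,\delta)=\{\theta\in S:\ \theta_i\ge(1-\delta)q_i\text{ for all }i\}$$

increases with δ.

If the prior does not have full support, T(p,δ) may have no mass. Fudenberg, Lanzani and Strack (2023) showed that the posterior then concentrates, uniformly over samples, on the parameters in the support which nearly maximize the likelihood. Comparison by ratios gives a short proof of a result of that kind too, with a constant that is not explicit. Nothing above depends on it.

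(6.2) **Proposition.** Let Θ be a nonempty closed subset of S, let η>0, and let 0<ε<1. There is a ρ>0, depending only on Θ and εη, with the following property. Suppose μ is a prior on Θ which gives mass at least α to each sup-norm ball of radius ρ centered in Θ. Suppose the sample has $r^*=\max_\Theta r>0$. Then the posterior odds on

$$M=\{\theta\in\Theta:\ r(\theta)\ge e^{-\eta}r^*\}$$

are at least $\alpha\,e^{n(1-\epsilon)\eta}$.

*Proof.* We use the lemma of Dickson (1913): any set A of m-tuples of nonnegative integers has a finite subset B such that each element of A is, coordinatewise, at least as large as some element of B.

Let $\lambda=e^{-\epsilon\eta/2}$. Divide Θ into finitely many classes according to which coordinates vanish. Within a class, label q by the integers $\lfloor\log q_i/\log\lambda\rfloor$, for those i with $q_i>0$. Apply the lemma to the labels in each class. This gives a finite F⊂Θ such that, for each q∈Θ, some f∈F has $f_i\ge\lambda q_i$ for all i. Let ρ be 1−λ times the least positive coordinate occurring in F.

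Now let q maximize r on Θ, and take the corresponding f. If θ∈Θ is within ρ of f, then $\theta_i\ge\lambda f_i\ge\lambda^2q_i$ for all i. Hence $r(\theta)\ge e^{-\epsilon\eta}r^*$, and θ∈M. So the integral of $(r/r^*)^n$ over M is at least $\alpha e^{-n\epsilon\eta}$. Over the rest of Θ, it is at most $e^{-n\eta}$. □
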